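# The Price of Heterogeneous Nodes in Distributed Proximal Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which constants of the Distributed PD3O algorithm may be averaged over the nodes. The smoothness constant and the operator norm can both be averaged, but their product must be controlled at every node, with a threshold that we identify. In particular, a published root-mean-square stepsize rule can diverge. For strongly convex problems with smooth local terms, we determine the worst-case iteration complexity under the best constant stepsizes and weights, up to absolute constants. It contains a term with exponents 1/3 and 1/4 that is absent for the Condat–Vũ algorithm. With $M$ nodes, this term makes PD3O slower by a factor that can reach, and never exceeds, the order of $M^{2/3}$.

## 1 Introduction

Consider the convex problem
$$
\operatorname*{minimize}_{x\in\mathcal X}\ \frac1M\sum_{m=1}^M\big(F_m(x)+H_m(K_mx)\big)+R(x),\tag{1}
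$$
in finite-dimensional real Hilbert spaces. Node $m$ holds a convex $L_{F_m}$-smooth function $F_m$, a linear operator $K_m$, and a proper closed convex function $H_m$. A master holds the proper closed convex function $R$.

Condat, Malinovsky and Richtárik [1] solve (1) by running the PD3O algorithm [2] in a weighted product space, with one communication round per iteration. PD3O differs from the Condat–Vũ algorithm [3, 4] by a gradient correction in the dual step. On a single machine, this correction enlarges the range of stepsizes. In the distributed algorithm, however, each node corrects with its *own* gradient, while the master moves along the *average* gradient. We determine what this mismatch costs.

### 1.1 Contributions

1. **Convergence with averaged constants.** For arbitrary $F_m$, we prove convergence, and $O(1/k^2)$ acceleration, using the smoothness of the average function and the averaged operator norm (Theorems 1 and 3). In [1], the averaged norm requires identical $F_m$. The only local quantity we need is the product $L_{F_m}\|K_m\|^2$, divided by the weight of the node.

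2. **A sharp local threshold.** The condition on this product is necessary, and its constant is optimal (Theorem 2). For the Distributed Davis–Yin algorithm, the classical stepsize bound can be nearly doubled when the average function is much smoother than the worst local one, but never more than doubled. The root-mean-square rule in [1, Theorems 6 and 8] is therefore invalid.

3. **Tight complexity.** We give matching upper and lower bounds on the iteration complexity (Theorems 4 and 5). The lower bound holds for all constant stepsizes and all weights. It separates PD3O from Condat–Vũ by a factor of order $M^{2/3}$.

### 1.2 Related Work

The theory of the Davis–Yin and PD3O algorithms [2, 5, 6] applies in the product space with the largest local smoothness constant $L_{\max}$ and the largest $\|K_m\|$. It allows stepsizes below $2/L_{\max}$. For $K_m\equiv I$, the distributed method is due to Ryu and Yin [7]. Stepsizes up to $4/L_{\max}$ are possible with under-relaxation [8], whereas we use none. Unequal local constants are exploited in [9] to design averaged splitting operators. The closest work is [1, Section 6.1], which proposes to restrict the constants to the consensus subspace. This is the proposal examined here.

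For one node and no smooth term, the stepsize product can be enlarged by the sharp factor 4/3 [10, 11]. Our first condition contains this result, and like [11] we combine subgradient inequalities between neighboring iterates. Dai and Yan [12] show that the factor 4/3 does not extend unchanged to PD3O. Our planar examples resemble theirs, but diverge even when the classical bound on the stepsize product holds.

The proof of Theorem 1 borrows two tools from robust control: multipliers of Zames–Falb type, brought to optimization in [13], and the homotopy argument of Megretski and Rantzer [14]. We prove the versions that we need.

### 1.3 Organization of the paper

Sections 2 and 3 state the results on convergence and complexity. Section 4 presents the examples and proves the negative results. The proofs of the positive results are deferred to Sections 5 and 6.

## 2 The Distributed PD3O Algorithm with Heterogeneous Nodes

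### 2.1 Averaged and Local Constants

Fix positive weights $\omega_m$ summing to 1, and set
$$
f_m=\frac{F_m}{M\omega_m},\qquad h_m=\frac{H_m}{M\omega_m},\qquad F=\sum_m\omega_mf_m=\frac1M\sum_mF_m .
$$
Product spaces carry the inner product $\sum_m\omega_m\langle u_m,u'_m\rangle$. Define
$$
Kx=(K_mx)_m,\qquad H(y)=\sum_m\omega_mh_m(y_m),\qquad G(x)=\big(K_m\nabla f_m(x)\big)_m,
$$
so that $K^*u=\sum_m\omega_mK_m^*u_m$. After dividing its $m$-th dual variable by $M\omega_m$, the algorithm of [1] reads
$$
\left\lfloor\begin{array}{l}
x^{k+1}=\mathrm{prox}_{\gamma_kR}\big(x^k-\gamma_k\nabla F(x^k)-\gamma_kK^*u^k\big)\\[2pt]
u^{k+1}=\mathrm{prox}_{H^*/(\gamma_{k+1}\eta)}\Big(u^k+\frac1\eta K\big(\frac{x^{k+1}}{\gamma_{k+1}}+\frac{x^{k+1}-x^k}{\gamma_k}\big)-\frac1\eta\big(G(x^{k+1})-G(x^k)\big)\Big),
\end{array}\right.\tag{2}
$$
with parameters $\gamma_k>0$ and $\eta>0$. The more general initialization in [1] leads to (2) after one iteration. The case $K_m\equiv I$, $\eta=1$ is the Distributed Davis–Yin algorithm. With constant stepsizes, replacing $G$ by 0 gives the Distributed Condat–Vũ algorithm.

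**Assumption 1.** There is a saddle point $(x^\star,u^\star)$; that is, $-\nabla F(x^\star)-K^*u^\star\in\partial R(x^\star)$ and $Kx^\star\in\partial H^*(u^\star)$.

The *averaged* constants are a smoothness constant $L>0$ of $F$ and $\|K\|^2=\|\sum_m\omega_mK_m^*K_m\|$. The *local* constants are
$$
L_{\max}=\max_m\frac{L_{F_m}}{M\omega_m},\qquad \chi=\max_m\frac{L_{F_m}\|K_m\|^2}{M\omega_m}.
$$

Let $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. We apply the standard inequality for smooth convex functions [15, Theorem 2.1.5] to $F$ and to each $f_m$. For each of the pairs $(\Gamma,\lambda)=(\nabla F,L)$, $((\nabla f_m)_m,L_{\max})$ and $(G,\chi)$, this gives
$$
\|\Gamma(x)-\Gamma(y)\|^2\le2\lambda D(x,y),\qquad \|\Gamma(x)-\Gamma(y)\|^2\le\lambda\langle\nabla F(x)-\nabla F(y),x-y\rangle.\tag{3}
$$

Finally, let $\zeta\ge0$ be such that the second inequality in (3) holds for the pair $(G-K\nabla F,\zeta)$. One can always take $\zeta=(\sqrt\chi+\sqrt L\|K\|)^2$, and one can take $\zeta=0$ if the $f_m$ are identical. For $\eta>\|K\|^2$, set
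$$
L_\eta=L+\frac{\zeta}{\eta-\|K\|^2}.
$$

### 2.2 Convergence Analysis

**Theorem 1** (convergence with averaged constants). *Let $\gamma_k\equiv\gamma$, and suppose that one of the following holds:*

(i) $\gamma L<\frac23$ *and* $\displaystyle\eta>\frac{\gamma\chi}4+\frac{3\|K\|^2}{4-6\gamma L}$;

(ii) $\eta\ge\max_m\|K_m\|^2$ *and* $\gamma\big(L_{\max}+\frac43L\big)<4$;

(iii) $\eta>\|K\|^2$ *and* $\gamma L_\eta<2$.

*Then the iterates of (2) converge to a saddle point.*

The term $\gamma\chi/4$ is unavoidable.

**Theorem 2** (divergence caused by one node). *Fix $M$, the weights, $\gamma$, $\eta$, and positive values of $L_{F_m}$ and $\|K_m\|$, such that $\gamma\chi>4\eta$. There is a problem in $\mathbb R^2$ with these constants on which $(x^k)$ is unbounded for some initialization. In this problem, $F$ is strongly convex, every $H_m$ is smooth, and every $K_m$ is a multiple of the identity.*

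With uniform weights, $L$ and $\|K\|^2$ can be $O(1/M)$ in these problems while $\chi$ stays fixed. So the constant 1/4 in (i) is optimal.

Similarly, consider the Distributed Davis–Yin algorithm with uniform weights, over all problems with given $L_{\max}$ and $L>L_{\max}/M$. The supremum $\gamma^\star$ of its safe stepsizes satisfies
$$
\frac4{L_{\max}+\frac43L}\le\gamma^\star\le\frac4{L_{\max}}.
$$
The bounds agree as $L/L_{\max}\to0$. We do not determine $\gamma^\star$ exactly for intermediate ratios.

**Remark 1.** Theorems 6 and 8 of [1] allow $\gamma<2/L_{\widehat F}$, with $L_{\widehat F}^2=M^{-2}\sum_mL_{F_m}^2/\omega_m$. This bound can be as large as $2\sqrt M/L_{\max}$, which contradicts Theorem 2. The number $L_{\widehat F}$ is a Lipschitz constant of the lifted gradient on the consensus subspace. The convergence proof needs cocoercivity, which does not follow from a Lipschitz bound on a subspace. Both theorems are valid with $L_{\max}$ and $\eta\ge\max_m\|K_m\|^2$.

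We next show that the varying stepsizes of [1, 5] can be used with the averaged norm, whatever the functions $F_m$. Let $\mu_F,\mu_R\ge0$ be strong convexity constants of $F$ and $R$.

**Theorem 3** (acceleration with averaged constants). *Suppose that $\mu_F+\mu_R>0$ and $\eta>\|K\|^2$. Let $\kappa\in(0,1)$ and $0<\gamma_0=\gamma_1\le2(1-\kappa)/L_\eta$. For $k\ge1$, define $\gamma_{k+1}>0$ by*
$$
\frac{1-2\gamma_{k+1}\kappa\mu_F}{\gamma_{k+1}^2}=\frac{1+2\gamma_k\mu_R}{\gamma_k^2}.
$$
*Then $\|x^{k+1}-x^\star\|^2\le c_0\gamma_k^2=O(1/k^2)$ for every $k\ge1$, where*
$$
c_0=\frac{\|x^1-x^\star\|^2}{\gamma_0^2}+\frac1\eta\Big\|\eta(u^0-u^\star)+\frac{K(x^1-x^0)}{\gamma_0}+G(x^0)-G(x^\star)\Big\|^2 .
$$

The initial dual error is weighted by $\eta$. This can now be of order $\|K\|^2$, which for uniform weights is up to $M$ times smaller than $\max_m\|K_m\|^2$.

## 3 Iteration Complexity

Let $\mathcal P$ be the class of problems (1) with $M$ nodes in which $F$ is $\mu$-strongly convex and $L$-smooth, every $H_m$ is $L_H$-smooth, and $\|\frac1M\sum_mK_m^*K_m\|\le B$. No individual $F_m$ has to be strongly convex. The two condition numbers are
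$$
Q_F=L/\mu,\qquad Q_H=L_HB/\mu .
$$
We assume $Q_F\ge4$ and $Q_H\ge1$, which can be arranged by enlarging $L$ and $B$.

**Theorem 4** (linear convergence). *Consider a problem in $\mathcal P$, with uniform weights. Let $\Theta\ge\chi L_H/\mu^2$, and set*
$$
N=100\Big(Q_F+\sqrt{Q_H}+\min\big\{\Theta^{1/3},(\Theta Q_H)^{1/4}\big\}\Big),\qquad\gamma_k\equiv\frac1{\mu N},\qquad\eta=\frac{\mu N^2}{L_H}.
$$
*Then there is $c_0$ such that $\|x^k-x^\star\|^2\le c_0\big(1+\frac1{32N}\big)^{-k}$ for all $k$. For the Distributed Condat–Vũ algorithm, the same holds with $\Theta=0$.*

When the exponent 1/4 is active, these parameters may have $\gamma\chi\gg4\eta$. Stability then relies on the smoothness of the $H_m$.

For constant parameters, let $\rho(\gamma,\eta,\omega)$ be the supremum of $\limsup_k\|x^k-x^\star\|^{1/k}$ over $\mathcal P$ and all initializations. We define the complexity of the best tuning as
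$$
N^\star=\inf\Big\{\frac1{1-\rho(\gamma,\eta,\omega)}\ :\ \rho(\gamma,\eta,\omega)<1\Big\}.
$$

**Theorem 5** (tight complexity of the Distributed PD3O algorithm). *Up to absolute constant factors,*
$$
N^\star\asymp Q_F+\sqrt{Q_H}+\min\Big\{\big(M^2Q_FQ_H\big)^{1/3},\ \big(M^2Q_FQ_H^2\big)^{1/4}\Big\}.
$$

*Proof.* The Bregman divergence of $F_m$ is at most $MD$, so $F_m$ is $ML$-smooth. Also, $\|K_m\|^2\le MB$. The upper bound is thus Theorem 4 with $\Theta=M^2Q_FQ_H$. The lower bound is proved in Section 4.3. ∎

The Condat–Vũ algorithm has complexity $O(Q_F+\sqrt{Q_H})$, for the same work and communication per iteration. The additional term for PD3O is at most $M^{2/3}\max\{Q_F,\sqrt{Q_H}\}$, with equality when $Q_F=\sqrt{Q_H}\ge M^{2/3}$. By comparison, the classical rule $\gamma<2/L_{\max}$ can cost order $MQ_F$.

## 4 Quadratic Examples

### 4.1 Two Nodes in One Dimension

The root-mean-square rule already fails for $M=2$. Take $\mathcal X=\mathbb R$, uniform weights, $K_m=\eta=1$, $F_1(x)=x^2/2$ and $R=F_2=H_1=0$. Let $H_2$ be the indicator of $\{0\}$. With $u_1^0=0$, (2) becomes
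$$
x^{k+1}=(1-\gamma/2)x^k-\gamma u_2^k/2,\qquad u_2^{k+1}=u_2^k+(2x^{k+1}-x^k)/\gamma .
$$
The characteristic polynomial $z^2+(\gamma/2-1)z+(1-\gamma)/2$ equals $5/2-\gamma$ at $z=-1$. So the iteration is unstable for $\gamma>5/2$, whereas the rule allows every $\gamma<2\sqrt2$.

### 4.2 A Planar Family

Let $\mathcal X=\mathbb R^2$, and let $R$ be the indicator of $\mathbb R\times\{0\}$. For $\alpha,\beta\in\mathbb R^2$ with $\|\beta\|=1$, and for $\sigma>0$, set
$$
f_1(x)=\frac\mu2\|x\|^2+\frac{\langle\alpha,x\rangle^2}{2\omega_1},\qquad K_1=\sigma I,\qquad H_1(y)=\frac{L_H}2\langle\beta,y\rangle^2 .
$$
For $m\ne1$, set $f_m=\frac\mu2\|\cdot\|^2$ and $H_m=0$. Then $F(x)=\frac\mu2\|x\|^2+\frac12\langle\alpha,x\rangle^2$, and 0 is a solution.

The form $x^k=(t_k,0)$, $u_1^k=\nu_k\beta$, $u_m^k=0$ for $m\neq1$ is preserved by (2), and
$$
\begin{aligned}
t_{k+1}&=(1-a)t_k-\gamma\omega_1\sigma\beta_1\nu_k,\\
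(1+e)\nu_{k+1}&=\nu_k+\frac{\sigma\beta_1}{\gamma\eta}(2t_{k+1}-t_k)-\frac\sigma\eta\Big(\mu\beta_1+\frac{\alpha_1\langle\alpha,\beta\rangle}{\omega_1}\Big)(t_{k+1}-t_k).
\end{aligned}
$$
The characteristic polynomial is
$$
\pi(z)=(z-1+a)\big((1+e)z-1\big)+p(2z-1)-c(z-1),
$$
where
$$
a=\gamma(\mu+\alpha_1^2),\quad e=\frac{M\omega_1}{\gamma\eta L_H},\quad p=\frac{\omega_1\sigma^2\beta_1^2}\eta,\quad c=\gamma\mu p+\frac{\gamma\sigma^2\alpha_1\beta_1\langle\alpha,\beta\rangle}\eta .
$$

If $\beta_1\ne0$, every eigenvector has a nonzero $t$-component. Hence, for each root $z$, some real trajectory has $\limsup_k|t_k|^{1/k}=|z|$. If both roots lie in the closed unit disk, then $\pi(0)\le1+e$ and $\pi(-1)\ge0$; that is,
$$
c\le a+p+e,\qquad 3p-2c\le(2-a)(2+e).\tag{4}
$$

*Proof of Theorem 2.* Number the nodes so that node 1 attains $\chi$, and put $\ell=L_{F_1}/(M\omega_1)$. Take $K_m=\|K_m\|I$ and $\|\alpha\|^2=\omega_1(\ell-\mu)$.

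First consider the limiting values $\mu=e=0$. For $\alpha_1,\beta_1>0$,
$$
c=\sqrt{\frac{\gamma\chi}\eta\,ap}\ \frac{\langle\alpha,\beta\rangle}{\|\alpha\|}.
$$
Let $\alpha_1,\beta_1\downarrow0$, keeping $a=p$ and $\alpha_2,\beta_2>0$. Then $c/a\to\sqrt{\gamma\chi/\eta}>2$, so $c>a+p$ for some such choice.

By continuity, $c>a+p+e$ for small $\mu>0$ and large finite $L_H$. This violates (4). For small $\mu$, every $F_m$ is $L_{F_m}$-smooth. ∎

### 4.3 The Lower Bound

Fix $(\gamma,\eta,\omega)$ with $\rho<1$, and put
$$
N=\frac1{1-\rho},\qquad\tau=\gamma\mu,\qquad\Theta=M^2Q_FQ_H .
$$
Let node 1 have the smallest weight, so that $\omega_1\le1/M$. We use the planar family with $\sigma^2=MB$, with $K_m=0$ for $m\ne1$, and with $\|\alpha\|^2\le L-\mu$. These problems belong to $\mathcal P$, and $p=p_0\beta_1^2$ with $p_0=\tau eQ_H$.

1. Take $\beta_1=0$, so that $t_{k+1}=(1-a)t_k$. The choices $\alpha=0$ and $\alpha=(\sqrt{L-\mu},0)$ give $\tau\ge1/N$ and $\gamma L<2$. Thus $Q_F<2N$ and $\tau<1/2$.

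2. Take $\alpha=0$ and $\beta_1\downarrow0$. One root tends to $1/(1+e)$, so $e\ge1/N$.

3. Take $\alpha=0$ and $\beta=(1,0)$. By (4), $(3-2\tau)p_0\le2(2+e)$, so $p_0\le2+e$. Thus $Q_H\le(2+e)/(\tau e)\le3N^2$.

4. Take $\alpha=(\sqrt\mu,\sqrt{L/2})$, which is allowed since $Q_F\ge4$. Choose $\beta_1,\beta_2>0$ so that $p=\min\{p_0/2,\tau+e\}$. Then $a=2\tau$, $\beta_2^2\ge1/2$, and
$$
c\ge\frac{\gamma p_0}{\omega_1}\alpha_1\beta_1\alpha_2\beta_2\ge\frac12M\tau\sqrt{Q_F}\,p_0\beta_1,\qquad\text{so}\qquad c^2\ge\frac14\Theta\tau^3ep .
$$
By (4), $c\le3(\tau+e)$. Hence $\Theta\tau^3ep\le36(\tau+e)^2$. According to whether $p=\tau+e$ or $p=p_0/2$, we get
$$
\Theta\le36\Big(\frac1{\tau^2e}+\frac1{\tau^3}\Big)\le72N^3\qquad\text{or}\qquad\Theta Q_H\le72\Big(\frac1{\tau e}+\frac1{\tau^2}\Big)^2\le288N^4 .
$$

Steps 1, 3 and 4 prove the lower bound in Theorem 5. ∎

**Remark 2.** Tuning the weights to the local constants does not help. Append coordinates $y_1,\dots,y_M$, forced to zero by $R$. Add $\frac{ML}2y_m^2$ to $F_m$, and append to $K_m$ the row $\sqrt{MB}\,y_m$, which $H_m$ ignores. The problems stay in $\mathcal P$ and the recursion is unchanged. But now every node has smoothness constant exactly $ML$ and $\|K_m\|^2=MB$.

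## 5 Derivation of the Convergence Results

### 5.1 A Basic Identity

Fix a saddle point and move it to the origin. Subtract from $R$, $H^*$ and $f_m$ their supporting affine functions at this point, with slopes $-\nabla F(x^\star)-K^*u^\star$, $Kx^\star$ and $\nabla f_m(x^\star)$, respectively. The new functions, which keep their names, are nonnegative, vanish at 0, and have the same constants. The errors $x_k=x^k-x^\star$ and $u_k=u^k-u^\star$ follow (2) for these functions. Write
$$
\begin{gathered}
g_k=\nabla F(x_k),\qquad G_k=G(x_k),\qquad P_k=\langle g_k,x_k\rangle,\\
d_k=\frac{x_{k+1}-x_k}{\gamma_k},\qquad w_k=u_{k+1}-u_k,\qquad s_k=Kd_k+G_k .
\end{gathered}
$$
By (3), $\|g_k\|^2\le LP_k$ and $\|G_k\|^2\le\chi P_k$. The iteration says that, for some $r_{k+1}\in\partial R(x_{k+1})$ and $v_{k+1}\in\partial H^*(u_{k+1})$,
$$
d_k+g_k+K^*u_k+r_{k+1}=0,\qquad \eta w_k-s_k+G_{k+1}+\frac{v_{k+1}-Kx_{k+1}}{\gamma_{k+1}}=0.\tag{5}
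$$

The next identity adapts the Lyapunov function of Davis and Yin [5].

**Lemma 1** (one-step identity). *Let $T_k=\frac1{2\eta}\|\eta u_k+s_k\|^2$ and $A_k=\frac12\|d_k\|^2+\langle g_k,d_k\rangle-\frac1{2\eta}\|s_k\|^2$. For $k\ge1$,*
$$
\frac{\|x_{k+1}\|^2-\|x_k\|^2}{2\gamma_k^2}+T_k-T_{k-1}+A_k+\frac{\|\eta w_{k-1}-s_{k-1}\|^2}{2\eta}+\frac{P_k+\langle r_{k+1},x_{k+1}\rangle+\langle v_k,u_k\rangle}{\gamma_k}=0 .
$$
*Moreover, for every $\theta$ with $\|K\|^2<\theta<\eta$,*
$$
A_k\ge\frac12\Big(1-\frac{\|K\|^2}\theta\Big)\|d_k+g_k\|^2-\frac12\Big(L+\frac\zeta{\eta-\theta}\Big)P_k.\tag{6}
$$

*Proof.* Pair the first equation of (5) with $x_{k+1}/\gamma_k=x_k/\gamma_k+d_k$. Pair the second, at index $k-1$, with $u_k$, and add. Put $y=\eta w_{k-1}-s_{k-1}$. Apart from $\langle v_k,u_k\rangle/\gamma_k$, the terms containing $u_k$ sum to $\langle y+s_k,u_k\rangle$. Since $T_{k-1}=\frac1{2\eta}\|\eta u_k-y\|^2$, this sum equals
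$$
T_k-T_{k-1}+\frac{\|y\|^2-\|s_k\|^2}{2\eta},
$$
which proves the identity.

For (6), write $s_k=K(d_k+g_k)+(G_k-Kg_k)$. Young's inequality gives
$$
\frac{\|s_k\|^2}\eta\le\frac{\|K\|^2}\theta\|d_k+g_k\|^2+\frac\zeta{\eta-\theta}P_k .
$$
Also, $\frac12\|d_k\|^2+\langle g_k,d_k\rangle\ge\frac12\|d_k+g_k\|^2-\frac L2P_k$. ∎

*Proof of Theorem 3.* The stepsizes are those of [1, Theorem 3]. They are nonincreasing, and $k\gamma_k\to1/(\kappa\mu_F+\mu_R)$. Letting $\theta\downarrow\|K\|^2$ in (6) gives $A_k+P_k/\gamma_k\ge\kappa P_k/\gamma_k$. Lemma 1 and strong convexity then yield
$$
\frac{1+2\gamma_k\mu_R}{\gamma_k^2}\|x_{k+1}\|^2+2T_k\le\frac{1-2\gamma_k\kappa\mu_F}{\gamma_k^2}\|x_k\|^2+2T_{k-1}.
$$
The stepsize rule chains these inequalities. At $k=1$, the right-hand side is at most $c_0$. ∎

### 5.2 An Inequality for Square-Summable Sequences

From now on, the stepsize is constant. The substitution
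$$
(R,\ f_m,\ H,\ K_m,\ u)\ \mapsto\ \big(\gamma R,\ \gamma f_m,\ \gamma H(\sqrt\eta\,\cdot),\ K_m/\sqrt\eta,\ \gamma\sqrt\eta\,u\big)
$$
reduces (2) to the case $\gamma=\eta=1$. It multiplies $\mu$, $L$, $L_{\max}$ by $\gamma$, the constants $\chi$, $\zeta$ by $\gamma/\eta$, and $L_H$ by $\gamma\eta$. We use this normalization in the rest of the paper.

For *arbitrary* sequences $(x_k)$ and $(u_k)$, keep the notation above and define
$$
\mathcal R_{k+1}=d_k+g_k+K^*u_k,\qquad\mathcal S_{k+1}=w_k-K(x_{k+1}+d_k)+G_{k+1}-G_k .
$$
Along the algorithm, $\mathcal R_k=-r_k$ and $\mathcal S_k=-v_k$. With $Y_k=\frac12\|x_k\|^2+\frac12\|u_k\|^2+\langle G_k-Kx_k,u_k\rangle$, expansion gives
$$
\langle\mathcal R_{k+1},x_{k+1}\rangle+\langle\mathcal S_{k+1},u_{k+1}\rangle=Y_{k+1}-Y_k+\tfrac12\|d_k\|^2+\tfrac12\|w_k\|^2-\langle s_k,w_k\rangle+\langle g_k,d_k\rangle+P_k.\tag{7}
$$

In the rest of this section, a letter without index denotes a sequence on $\mathbb Z$, with the $\ell^2$ norm and inner product. Introduce the test sequences
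$$
X_k=x_k+(x_k-x_{k-1})+\tfrac32(x_k-x_{k+1}),\qquad U_k=u_k+\tfrac12(u_k-u_{k-1}).
$$

**Lemma 2** (dissipation). *Assume (i) or (ii). For square-summable $x$ and $u$, let*
$$
E=\langle\mathcal R,X\rangle+\langle\mathcal S,U\rangle,\qquad E_0=\langle\mathcal R,x\rangle+\langle\mathcal S,u\rangle .
$$
*Then $E\ge0$. Moreover, there is $C>0$, independent of the sequences, such that*
$$
\|d\|^2+\|w\|^2+\sum_kP_k\le CE+4E_0 .
$$

*Proof.* For a sequence $y$, write $(\Delta y)_k=y_{k+1}-y_k$ and $y'=y-\frac12\Delta y$. Since $\langle y,\Delta y\rangle=-\frac12\|\Delta y\|^2$, we have $\|y'\|^2=\|y\|^2+\frac34\|\Delta y\|^2$. Let $\xi_k=d_k-d_{k+1}$ and
$$
\mathcal D=\sum_k\big\langle g_k,x_k+d_{k-1}-\tfrac12d_k\big\rangle=\sum_k\Big(P_k+D(x_{k-1},x_k)+\tfrac12D(x_{k+1},x_k)\Big).
$$
The second equality holds because the values of $F$ telescope. With $\hat g_k=(\nabla f_m(x_k))_m$, (3) gives
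$$
\|g'\|^2\le L\mathcal D,\qquad\|\hat g'\|^2\le L_{\max}\mathcal D,\qquad\|G'\|^2\le\chi\mathcal D.\tag{8}
$$

Summation by parts yields
$$
\begin{gathered}
\sum_k\langle d_k,X_{k+1}\rangle=\tfrac34\|\xi\|^2,\qquad\sum_k\langle w_k+G_{k+1}-G_k,U_{k+1}\rangle=\|w\|^2-\langle G',w\rangle,\\
\sum_k\big(\langle K^*u_k,X_{k+1}\rangle-\langle K(x_{k+1}+d_k),U_{k+1}\rangle\big)=-\tfrac32\langle K\xi,w\rangle .
\end{gathered}
$$
For the remaining term $\sum_k\langle g_k,X_{k+1}\rangle$, use $X_{k+1}=(x_k+d_{k-1}-\frac12d_k)+\frac32\xi_k-\xi_{k-1}$. Altogether,
$$
E=\tfrac34\|\xi\|^2+\|w\|^2-\tfrac32\langle K\xi,w\rangle-\langle G',w\rangle+\langle\tfrac12g-\Delta g,\xi\rangle+\mathcal D.\tag{9}
$$

*Case (i).* By summation by parts and (3),
$$
\langle\tfrac12g-\Delta g,\xi\rangle=\tfrac12\langle\Delta g,d\rangle-\tfrac32\langle\Delta g,\xi\rangle\ge\tfrac1{2L}\|\Delta g\|^2-\tfrac32\langle\Delta g,\xi\rangle\ge-\tfrac98L\|\xi\|^2 .
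$$
Hence
$$
E\ge\big(\tfrac34-\tfrac98L\big)\|\xi\|^2-\tfrac32\|K\|\|\xi\|\|w\|+\|w\|^2-\sqrt{\chi\mathcal D}\,\|w\|+\mathcal D .
$$
Condition (i) says exactly that this quadratic form in $(\|\xi\|,\|w\|,\sqrt{\mathcal D})$ is positive definite.

*Case (ii).* Let $b_k=(K_m^*w_{k,m})_m$ and $t=\|b-\frac12\hat g'\|$. Then $\|b\|\le\|w\|$ and $\langle G',w\rangle=\langle\hat g',b\rangle$. Taking the weighted mean over $m$ is nonexpansive, so $\|K^*w-\frac12g'\|\le t$. Furthermore, since $\|\Delta g\|\le2\|g\|$,
$$
\big\|\tfrac12g-\Delta g-\tfrac34g'\big\|^2=\tfrac1{16}\|g\|^2+\tfrac{15}{64}\|\Delta g\|^2\le\tfrac14\|g'\|^2 .
$$
So (8) and (9) give
$$
E\ge\big(\|w\|^2-\|b\|^2\big)+t^2-\tfrac32t\|\xi\|+\tfrac34\|\xi\|^2-\tfrac12\sqrt{L\mathcal D}\,\|\xi\|+\big(1-\tfrac14L_{\max}\big)\mathcal D .
$$
The form in $(t,\|\xi\|,\sqrt{\mathcal D})$ is positive definite when $L_{\max}+\frac43L<4$. In addition, $\|b\|\le t+\frac12\sqrt{L_{\max}\mathcal D}$.

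In both cases, $E$ dominates a positive multiple of $\|w\|^2+\mathcal D$. Summing (7) and applying Young's inequality gives $4E_0\ge\|d\|^2-C'(\|w\|^2+\mathcal D)$ for some constant $C'$. As $\sum_kP_k\le\mathcal D$, the lemma follows. ∎

### 5.3 Convergence of the Iterates

We first prove that, along the algorithm,
$$
\sum_k\big(\|d_k\|^2+\|w_k\|^2+P_k\big)<\infty.\tag{10}
$$

Under (iii), choose $\theta$ in (6) so that $L+\zeta/(1-\theta)<2$. Summing Lemma 1 shows that $P_k$, $\|d_k+g_k\|^2$ and $\|w_k-s_k\|^2$ are summable. This implies (10).

Under (i) or (ii), the iterates need not be square-summable, so we regularize. For $\epsilon\ge0$ and an input $e=(e^x,e^u)$, define $z=(x,u)$ by $z_k=0$ for $k<0$ and
$$
e^x_k-\mathcal R_k-\epsilon x_k\in\partial R(x_k),\qquad e^u_k-\mathcal S_k-\epsilon u_k\in\partial H^*(u_k),\qquad k\ge0.\tag{11}
$$
These relations determine $x_k$ and then $u_k$, through resolvents that fix 0 and are $\frac1{1+\epsilon}$-Lipschitz. Each $z_k$ depends only on $e_0,\dots,e_k$, and is continuous in $\epsilon$.

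Suppose that $e$ and $z$ are square-summable. Let $r_k\in\partial R(x_k)$ be the subgradient in (11), with $r_k=0$ for $k<0$. The values $R(x_k)\in[0,\langle r_k,x_k\rangle]$ are summable, so
$$
\sum_k\langle r_k,x_k-x_{k\pm1}\rangle\ge\sum_k\big(R(x_k)-R(x_{k\pm1})\big)=0 .
$$
Thus $\langle r,X\rangle\ge0$. The same argument applies to $H^*$, and it also gives $\langle x,X\rangle\ge\|x\|^2$ and $\langle u,U\rangle\ge\|u\|^2$. Therefore
$$
E+\epsilon\|z\|^2\le\langle e,(X,U)\rangle,\qquad E_0\le\langle e,z\rangle.\tag{12}
$$
Since $E\ge0$ and $\|(X,U)\|\le6\|z\|$, we obtain $\|z\|\le6\|e\|/\epsilon$.

Call $\epsilon>0$ *stable* if every square-summable input produces a square-summable $z$. Large values are stable, by the Lipschitz bound on the resolvents.

If $\epsilon$ is stable, so is $\frac{11}{12}\epsilon$. Indeed, a solution $z$ for $\frac{11}{12}\epsilon$ with input $e$ is a solution for $\epsilon$ with input $e+\frac\epsilon{12}z$. Truncating this input after time $n$ leaves $z_0,\dots,z_n$ unchanged. So
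$$
\|(z_k)_{k\le n}\|\le\frac6\epsilon\|e\|+\frac12\|(z_k)_{k\le n}\|,
$$
which bounds these norms uniformly in $n$. Hence there are arbitrarily small stable values.

After discarding its first iteration, the trajectory of the algorithm has $\partial R(x_0)\ne\emptyset$ and $\partial H^*(u_0)\ne\emptyset$. It therefore solves (11) with $\epsilon=0$ and an input supported at $k=0$. For this input, the right-hand sides of (12) involve only $z_0$ and $z_1$, so they stay bounded as $\epsilon\to0$. Lemma 2 and Fatou's lemma, applied along stable values $\epsilon\to0$, give (10).

*Proof of Theorem 1.* By (10), $A_k$ is absolutely summable. By Lemma 1, the nonnegative sequence $\frac12\|x_{k+1}\|^2+T_k$ then converges. Since $d_k,s_k\to0$, the quantity $\|x^k-x^\star\|^2+\|u^k-u^\star\|^2$ converges. This holds for every saddle point.

The iteration map is continuous and $d_k,w_k\to0$. So every cluster point is a fixed point, which means a saddle point. Taking such a cluster point as $(x^\star,u^\star)$ proves convergence. ∎

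## 6 Derivation of the Linear Rate

We prove Theorem 4. Put $\delta=1/100$ and $p=Q_H/N^2\le\delta^2$. After the normalization of Section 5.2,
$$
L\le\delta,\qquad\|K\|^2\le p,\qquad\chi\le\frac\Theta{N^3},\qquad P_k\ge\frac{\|x_k\|^2}N,\qquad\langle v_k,u_k\rangle\ge\frac{\|u_k\|^2}N .
$$

### 6.1 The Case $\Theta\le Q_H^3$

The minimum in the definition of $N$ is $\Theta^{1/3}$, so $\chi\le\delta^3$. We have
$$
\|s_k\|^2\le2p\|d_k\|^2+2\chi P_k,\qquad|\langle g_k,d_k\rangle|\le\tfrac14\|d_k\|^2+LP_k .
$$
For $V_k=\frac12\|x_{k+1}\|^2+T_k$, Lemma 1 therefore gives
$$
V_{k-1}-V_k\ge\tfrac18\|d_k\|^2+\tfrac12P_k+\tfrac1N\|u_k\|^2 .
$$
Consequently,
$$
V_k\le\|x_k\|^2+\|d_k\|^2+\|u_k\|^2+\|s_k\|^2\le4N(V_{k-1}-V_k),
$$
which implies the claimed rate. The argument holds unchanged with $G=0$ and $\chi=0$, which covers the Condat–Vũ algorithm.

### 6.2 The Case $\Theta>Q_H^3$

Now $\delta N\ge(\Theta Q_H)^{1/4}\ge Q_H$, and $\chi$ may be large. The number $c=\delta N/Q_H$ satisfies
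$$
1\le c\le N,\qquad\chi\le c,\qquad cp=\delta/N,\qquad c\sqrt p\le\delta .
$$
Fix $k\ge1$, and abbreviate
$$
d=d_k,\qquad w=w_k,\qquad I_k=\langle r_{k+1},x_{k+1}\rangle+\langle v_{k+1},u_{k+1}\rangle .
$$
In (7), we use
$$
\langle G_k,w\rangle\le\tfrac14P_k+c\|w\|^2,\qquad|\langle g_k,d\rangle|\le\tfrac14P_k+L\|d\|^2,\qquad\langle Kd,w\rangle\le\delta\|d\|\|w\| .
$$
This gives
$$
Y_{k+1}-Y_k\le c\|w\|^2-\tfrac12P_k-I_k.\tag{13}
$$

To absorb the term $c\|w\|^2$, we introduce a second function,
$$
W_k=(F+R)(x_k)+H^*(u_k)-\langle Kx_k,u_k\rangle+c\|d_k\|^2 .
$$
Let $J=\langle g_{k+1}-g_k,d\rangle$. By (3), $\|G_{k+1}-G_k\|^2\le cJ$ and $\|d-(g_{k+1}-g_k)\|^2\le\|d\|^2-J$. The descent lemma, the subgradient inequality and (5) give
$$
\begin{aligned}
(F+R)(x_{k+1})-(F+R)(x_k)&\le-\big(1-\tfrac L2\big)\|d\|^2-\langle Kd,u_k\rangle,\\
H^*(u_{k+1})-H^*(u_k)&\le\langle v_{k+1},w\rangle\le-\tfrac34\|w\|^2+\langle K(x_{k+1}+d),w\rangle+cJ .
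\end{aligned}
$$
Nonexpansiveness of $\mathrm{prox}_R$ gives
$$
\|d_{k+1}\|^2\le\|d-(g_{k+1}-g_k)-K^*w\|^2\le\|d\|^2-J+2\sqrt p\,\|d\|\|w\|+p\|w\|^2.\tag{14}
$$
Also, $\langle Kx_{k+1},w\rangle=\langle Kx_{k+1},u_{k+1}\rangle-\langle Kx_k,u_k\rangle-\langle Kd,u_k\rangle$.

Add the two function-value inequalities and $c$ times (14). The terms in $J$ cancel. Writing $u_k=u_{k+1}-w$, we obtain
$$
\begin{aligned}
W_{k+1}-W_k&\le-\big(1-\tfrac L2\big)\|d\|^2-\big(\tfrac34-cp\big)\|w\|^2+(3+2c)\sqrt p\,\|d\|\|w\|+2\sqrt p\,\|d\|\|u_{k+1}\|\\
&\le-\tfrac12\|d\|^2-\tfrac12\|w\|^2+4p\|u_{k+1}\|^2 .
\end{aligned}\tag{15}
$$

Let $Z_k=Y_k+4cW_k$ and $S_k=c\|d\|^2+c\|w\|^2+P_k+I_k$. Since $16cp\|u_{k+1}\|^2\le\frac12I_k$, (13) and (15) imply
$$
Z_k-Z_{k+1}\ge\tfrac12S_k.\tag{16}
$$

It remains to compare $Z_{k+1}$ with $S_k$. By the first inequality in (3), $|\langle G_k,u_k\rangle|\le\frac14\|u_k\|^2+2cF(x_k)$. Since $(1+4c)\sqrt p\le5\delta$, it follows that
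$$
\tfrac18\|x_k\|^2\le Z_k\le\|x_k\|^2+\|u_k\|^2+6c\big((F+R)(x_k)+H^*(u_k)\big)+4c^2\|d_k\|^2.\tag{17}
$$
At index $k+1$, the terms on the right satisfy
$$
\begin{gathered}
\|x_{k+1}\|^2\le2NP_k+2\|d\|^2,\qquad\|u_{k+1}\|^2\le NI_k,\qquad\|d_{k+1}\|^2\le2\|d\|^2+2\|w\|^2,\\
F(x_{k+1})\le P_k+\langle g_k,d\rangle+\tfrac L2\|d\|^2\le2P_k+\|d\|^2,\qquad R(x_{k+1})+H^*(u_{k+1})\le I_k .
\end{gathered}
$$
As $1\le c\le N$, we get $Z_{k+1}\le16NS_k$. With (16), this yields $\big(1+\frac1{32N}\big)Z_{k+1}\le Z_k$. The lower bound in (17) completes the proof of Theorem 4. ∎
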